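# Maximizing influence in an unknown social network: the optimal ratio from a constant number of queries

Claude

*Autonomous unpublished manuscript*

## Contents

1. Theoretical analysis of LEVEL
   - 1.1 Preliminaries
   - 1.2 Summary
   - 1.3 Disconnected communities
   - 1.4 Concentration lemmas
   - 1.5 General case: $p_b>0$
2. Optimizing the objective $F$ directly
3. Lower bounds

## 1 Theoretical analysis of LEVEL

This section introduces a seeding algorithm, LEVEL, and shows that it improves both approximation theorems that Wilder, Immorlica, Rice and Tambe [12] give for their algorithm ARISEN, in ratio and in query cost. Sections 2 and 3 show that in their model, when the propagation probability tends to zero, the best ratio obtainable with $n^{o(1)}$ queries is exactly $1/e$.

### 1.1 Preliminaries

The model is that of [12]. A hidden partition splits $n$ nodes into communities $C_1,\dots,C_L$ of sizes $s_1\ge\dots\ge s_L\ge3$. The graph $G$ contains each edge independently, with probability $p_w$ inside a community and $p_b$ across communities. Edges of the second kind are called *bridges*. Each edge of $G$ is independently *live* with probability $q$. The influence $f_G(S)$ is the expected number of nodes joined to $S$ by live paths (Kempe et al. [8]).

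An algorithm knows $n,p_w,p_b,q$. A query reveals the edges of one node, chosen either uniformly at random or among the neighbors of queried nodes. The algorithm returns at most $K\le L$ seeds, and $ALG$ is their expected influence. Its *ratio* is $ALG/OPT$, where $OPT=\mathbb E\max_{|S|\le K}f_G(S)$.

Let $\beta(\lambda)$ be the largest root of $\beta=1-e^{-\lambda\beta}$. Away from $\lambda\le1$, $\log\beta$ is a Lipschitz function of $\log\lambda$. Put

$$d_i=p_ws_i,\quad \lambda_i=qd_i,\quad \beta_i=\beta(\lambda_i),\quad \mu=\frac1K\sum_{i\le K}s_i,\quad c_{max}=\max_i p_bq\,s_i(n-s_i).$$

We use Harris's inequality [6]: for increasing events of independent coins, the probability that none occurs is at least the product of their failure probabilities. We also use the following fact.

**Lemma 1** ([7], Theorem 4.8). *Fix $\lambda_0>1$ and $\delta>0$. Uniformly over $\lambda\ge\lambda_0$, the graph $\mathcal G(s,\lambda/s)$ has a component of size at least $(1-\delta)\beta(\lambda)s$ with probability $1-s^{-\Omega(1)}$.*

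The reference treats fixed $\lambda$. Uniformity follows by monotonicity from a finite grid of values.

**Assumption 1.** $p_w\le n^{-1+o(1)}$, and $d_i>\log s_i$ for all $i$.

This gives $s_L=n^{1-o(1)}$ and $L=n^{o(1)}$. It relaxes the condition $p_w=O(\log n/n)$ of [12], which together with $d_i>\log s_i$ forces every community to have size $\Omega(n)$.

**Assumption 2.** $\lambda_L\ge\lambda_0$ for a known constant $\lambda_0>1$. We write $\beta_0=\beta(\lambda_0)$.

**Assumption 3.** $c_{max}\le c_0$ for a constant $c_0<1$.

So cascades are supercritical within communities and subcritical between them. These are Assumptions 2 and 4 of [12], with the strict inequalities read as holding by a margin independent of $n$. Their Assumptions 3 and 5 are not needed.

Our ratios involve one more quantity. Let $\varphi(x)=x\log x-x+1$, and let $x_i\in(1,e)$ solve $d_i\varphi(x_i)=\log s_i$. The largest degree in $C_i$ is about $x_id_i$. Define

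$$y_i=1-(1-\beta_i)^{x_i},\qquad \kappa_j=\min_{i\le j}\frac{1-e^{-\beta_i}}{y_i}.$$

Comparing derivatives shows that $1-(1-\beta)^e\le e(1-e^{-\beta})$ on $[0,1]$. Since also $\beta_i\le y_i\le1$,

$$\max\{1/e,\ 1-e^{-\beta_j}\}\le\kappa_j\le1.$$

**Conventions.** "With high probability" (w.h.p.) means with probability $1-n^{-\Omega(1)}$. A term of size $n^{1-\Omega(1)}$ is *negligible*, written negl; Lemma 1 gives $OPT\ge n^{1-o(1)}$. Implicit constants may depend on $\lambda_0$ and $c_0$. The proofs use a small constant $\delta$, which is sent to zero after $n\to\infty$. We set

$$\bar\beta_i=\min\{1,(1+\delta)\beta_i\},\qquad \bar y_i=\min\{1,(1+\delta)y_i\},\qquad g_i=\bar\beta_is_i.$$

For a vector $a$ and an index set $I$, $a(I)$ denotes $\sum_{i\in I}a_i$.

### 1.2 Summary

#### LEVEL and its motivation

Degrees grow with $n$, so a single degree already estimates the size of a node's community, and no random walk is needed. As in ARISEN, we must correct for large communities being sampled more often. ARISEN then aims one seed at each of the $K$ largest communities. LEVEL instead equalizes the marginal value of a seed across communities, as in Koopman's allocation of search effort [9]. A randomized score performs both tasks.

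**Algorithm 1** LEVEL

**Require:** a fixed $\epsilon\in(0,1/4)$ and a number $\rho\le\mu/n$. Set $h=\lceil 1/(\epsilon^2K)\rceil$, $T=\lceil h/(\epsilon\beta_0^2\rho)\rceil$ and $\tau_0=hn/T$.

- **Step 1:** Query independent uniform nodes $v_1,\dots,v_T$. For each such $v$, let $\hat\beta_v=\beta(q\deg v)$ and $\hat g_v=\hat\beta_v\deg(v)/p_w$.
- **Step 2:** Give sample $t$ the score $\hat\beta_{v_t}\hat g_{v_t}\exp(-\hat g_{v_t}R_t/\tau_0)$, where the $R_t$ are independent and uniform on $[0,1]$.
- **Step 3:** Keep the $hK$ samples of highest score.
- **Step 4:** Return a uniformly random $K$ of them.

Since $\mu\ge1/p_w$, we may first raise $\rho$ to $1/(np_w)$ if it is smaller. Thus $T=n^{o(1)}$.

#### Guarantees and earlier work

Let

$$\Delta=\frac{q\,\ell}{1-c_{max}},\qquad \ell=\log\frac n{K\mu}.$$

The table omits $O(\epsilon)$ and $o(1)$ terms.

| Setting | ARISEN [12] | This paper |
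|---|---|---|
| $p_b=0$ | $R=\frac{\beta_K^2}{\beta_1}\left(1-\frac1e-\frac1K\right)$ | $\kappa_K\ge 1/e$ (Theorem 1) |
| any $p_b$ | $\frac{1-c_{max}}{12\log(n/\mu)}R$ | $\frac1{23+18\Delta}$ (Theorem 2) |
| any $p_b$, $q\to0$, $p_w=O(\frac{\log n}n)$ | as in the previous row | $\kappa_L\ge1/e$ (Theorem 3) |

Each new ratio is larger for all parameter values. In the first row, $\kappa_K\ge(1-1/e)\beta_K>R$. In the other rows, the earlier ratio is positive only if $K\ge3$, and then its reciprocal exceeds $(24+18\ell)/(1-c_{max})$.

ARISEN uses $O(\epsilon^{-5}\rho^{-1}\log^3\frac1{\epsilon\rho}\log^6n)$ queries. LEVEL uses

$$T=O\!\left(\frac1{\epsilon\rho}\Big(1+\frac1{\epsilon^2K}\Big)\right)$$

nonadaptive queries. Theorem 4 shows that $\kappa_K$ and $\kappa_L$ are optimal up to an additive $1/K$, that the order $1/\Delta$ is optimal at $q=1$, and that order $1/\rho$ queries are necessary. We do not claim that the dependence on $\Delta$ is optimal for fixed $q<1$.

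We know of no earlier improvement of [12] in this model. Eckles et al. [4] obtain $(1-1/e)OPT-\epsilon n$ on arbitrary graphs from polynomially many edge queries. Akbarpour et al. [3] compare optimal seeding with random seeding that has a larger budget. Sadler [11] selects seeds by observed node categories. Olkhovskaya et al. [10] use degree as a proxy for influence in block models, for a single seed and a graph that is redrawn in every round.

#### Proof overview: $p_b=0$

The analysis in [12] allows every optimal seed to reach the giant live component of its community. We show that no node of $C_i$ does so with probability much above $y_i$. This compares $OPT$ with a concave program, whose optimality conditions LEVEL approximately satisfies.

#### Proof overview: $p_b>0$

As in [12], we contract each community to a point. Bridges disturb the optimality conditions by a factor of at most about $e^{c_{max}}$. It remains to bound what $OPT$ gains by seeing the bridges. It sees which bridges exist but not which are live, and a thinning inequality turns this into the factor $q$ in $\Delta$.

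### 1.3 Disconnected communities

**Theorem 1.** *If $p_b=0$, LEVEL has ratio at least $(1-4\epsilon-o(1))\kappa_K$.*

The proof occupies this subsection. Lemmas 2, 4, 5 and 6 hold for every $p_b$ allowed by Assumption 3 and will be used again.

#### Bounding OPT

Paths are self-avoiding, and distances are measured using only edges inside communities. Given constants $r$ and $\gamma$, call $v\in C_i$ *ordinary* if it has at most $(1+\gamma)d_i$ neighbors in $C_i$. Call it *deep* if a live path of $r$ edges inside $C_i$ starts at $v$. Let $\theta_v=\Pr[v\text{ is deep}\mid G]$. The next lemma is proved in Section 1.4.

**Lemma 2.** *For each $\delta$ there are $r$ and $\gamma>0$ such that w.h.p. $G$ has these properties.*

(a) *Every $v\in C_i$ has at most $4d_i=n^{o(1)}$ neighbors in $C_i$.*

(b) *Every $v\in C_i$ has $\theta_v\le\bar y_i$, and $\theta_v\le\bar\beta_i$ if $v$ is ordinary.*

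(c) *Given $G$, w.h.p. every $C_i$ has at most $g_i$ deep nodes.*

(d) *There are at most $\sqrt n$ bridges, their ends are ordinary, and ends of distinct bridges are more than $4r$ apart.*

For $a\in\mathbb R_{\ge0}^L$, define the value and the cost

$$F_0(a)=\sum_ig_i(1-e^{-a_i}),\qquad \|a\|=\sum_ia_i/\bar\beta_i.$$

**Lemma 3.** *If $p_b=0$, then $\frac{\kappa_K}{1+\delta}OPT\le\max_{\|a\|\le K}F_0(a)+\mathrm{negl}$.*

*Proof.* Take $G$ as in Lemma 2. A live component containing a node that is not deep lies in a ball of radius $r$, so it has $n^{o(1)}$ nodes. All other components consist of deep nodes. By (c) and Harris's inequality,

$$f_G(S)\le\sum_ig_i\Big(1-\prod_{v\in S\cap C_i}(1-\theta_v)\Big)+\mathrm{negl}.\tag{1}$$

With $k_i=|S\cap C_i|$, the sum is at most $\sum_ig_i(1-(1-\bar y_i)^{k_i})$.

The quantity $x_id_i$ increases with $s_i$, because $M\log(M/d)-M+d$ increases in $M$ and decreases in $d$ for $M>d$. Hence $y_i=1-e^{-q\beta_ix_id_i}$ increases with $s_i$, as does $g_i$. We may therefore move the nonzero $k_i$ to the first $K$ positions.

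If $\kappa,t_j\in[0,1]$ and $\kappa t_j\le1-e^{-b_j}$, then concavity in $\kappa$ gives

$$\kappa\Big(1-\prod_j(1-t_j)\Big)\le1-\prod_j(1-\kappa t_j)\le1-e^{-\sum_jb_j}.\tag{2}$$

Apply this in each community with $\kappa=\kappa_K/(1+\delta)$, $t_j=\bar y_i$ and $b_j=\bar\beta_i$. The resulting bound is $F_0(a)$ with $a_i=\bar\beta_ik_i$, and $\|a\|\le K$. □

#### Analysis of Step 1

The following lemma, also proved in Section 1.4, reduces $ALG$ to a function of the communities in which the seeds lie.

**Lemma 4.** *Suppose an algorithm queries $n^{o(1)}$ independent uniform nodes and selects its seeds among them using only their degrees and its own randomness. Then w.h.p. every sample from $C_i$ has degree $(1\pm\delta)d_i$. Moreover, up to a negligible term, $ALG$ is at least the expected payoff of this experiment:*

- *Each seed independently marks its community $i$ with probability $(1-4\delta)\bar\beta_i$.*
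- *Independently, each pair $i,j$ is joined with probability $(1-4\delta)(1-(1-p_bq)^{g_ig_j})$.*
- *Each community $i$ whose component contains a mark pays $(1-2\delta)g_i$.*

#### Analysis of Steps 2 to 4

If $v\in C_i$ has degree $(1\pm\delta)d_i$, then $\hat\beta_v/\bar\beta_i$ and $\hat g_v/g_i$ lie in $[e^{-\zeta/4},e^{\zeta/4}]$ for some $\zeta=O(\delta)$, which we now fix. A nonzero $a\ge0$ is *balanced at level $\tau$* if

$$\bar\beta_ig_ie^{-a_i}\le\tau\ \text{ for all }i,\qquad \bar\beta_ig_ie^{-a_i}\ge e^{-\zeta}\tau\ \text{ whenever }a_i>0.$$

Its *slack* is $\eta=(K-\|a\|)_+\,\tau/F_0(a)$.

**Lemma 5.** *If $a$ is balanced at level $\tau$ and $\|a^*\|\le K$, then*

$$\tau\|a\|\le e^\zeta F_0(a),\qquad F_0(a^*)\le F_0(a)+K\tau,\qquad F_0(a^*)\le e^\zeta(1+\eta)F_0(a).$$

*Proof.* Let $P_0=\sum_ia_ig_ie^{-a_i}$. Balance and $a_i\le e^{a_i}-1$ give $e^{-\zeta}\tau\|a\|\le P_0\le F_0(a)$. Concavity gives $F_0(a^*)\le F_0(a)-P_0+K\tau$. For the last claim, substitute $K\tau\le e^\zeta P_0+\eta F_0(a)$. □

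**Lemma 6.** *After a change on an event of probability $n^{-\Omega(1)}$, the communities of LEVEL's seeds can be generated as follows. First draw a balanced vector $a$ with its level, a number $\alpha\in(0,1]$, and a distribution $\pi$ with $K\bar\beta_i\pi_i\ge\alpha a_i$ for all $i$. Then draw $K$ communities independently from $\pi$. Moreover,*

$$\mathbb E\Big[\frac{\alpha}{1+\eta}\Big]\ge1-4\epsilon-O(\delta).$$

*Proof.* Replace each degree in $C_i$ that lies outside $(1\pm\delta)d_i$ by $d_i$. By Lemma 4, w.h.p. this does not affect the run. Condition on $G$. The scores are now independent with a common continuous law. Put

$$w_v(z)=\min\Big\{\frac1{\tau_0},\ \frac1{\hat g_v}\log_+\frac{\hat\beta_v\hat g_v}z\Big\}.$$

A sample equals $v$ and scores above $z$ with probability $hw_v(z)/T$.

Let $z$ be the $(hK+1)$st highest score, which exists because $\rho\le1/K$. Let $u=\sum_vw_v(z)$. Given $z$, the seeds in random order are independent, and each lies in $C_i$ with probability $\pi_i=\sum_{v\in C_i}w_v(z)/u$.

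The variable $hu/T$ is the $(hK+1)$st smallest of $T$ uniform variables. So $u/K$ has mean in $[1,1+\epsilon^2]$ and variance at most $(hK+1)/(hK)^2\le2\epsilon^2$. In particular, $\mathbb E|u/K-1|\le2\epsilon$.

Set $z'=\max\{z,\tau_0\}$ and

$$a_i=\frac1{s_i}\sum_{v\in C_i}\log_+\frac{\hat\beta_v\hat g_v}{z'}.$$

This vector is nonzero, because $u>0$ and $\tau_0\le\epsilon\beta_0^2\mu$. It is balanced at level $\tau=e^{\zeta/2}z'$. The minimum defining $w_v(z')$ is attained by its second term, so

$$a_i=e^{\pm\zeta/4}\,\bar\beta_i\sum_{v\in C_i}w_v(z').$$

Since $w_v(z')\le w_v(z)$, we can take $\alpha=e^{-\zeta}\min\{1,K/u\}$.

If $z\ge\tau_0$, then $\|a\|=e^{\pm\zeta/4}u$, and Lemma 5 gives $1+\eta\le e^{2\zeta}\max\{1,K/u\}$.

If $z<\tau_0$, apply Lemma 5 with $a_i^*=\bar\beta_i\mathbf 1\{i\le K\}$. It gives $F_0(a)+K\tau\ge\beta_0^2K\mu/2$, and so

$$\frac1{1+\eta}\ge1-\frac{K\tau}{F_0(a)+K\tau}\ge1-2e^{\zeta}\epsilon.$$

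In both cases $\alpha/(1+\eta)\ge1-|u/K-1|-2\epsilon-O(\delta)$. Take expectations. □

Given $(a,\alpha,\pi)$, a fixed set $I$ of communities receives a mark in Lemma 4 with probability at least

$$1-e^{-(1-4\delta)\alpha a(I)}\ge(1-4\delta)\,\alpha\,(1-e^{-a(I)}).\tag{3}$$

Hence $ALG\ge(1-O(\delta))\mathbb E[\alpha F_0(a)]-\mathrm{negl}$. Lemmas 3 and 5 give $(1+\eta)F_0(a)\ge(1-O(\delta))\kappa_KOPT-\mathrm{negl}$ for every balanced $a$. Lemma 6 now completes the proof of Theorem 1. □

### 1.4 Concentration lemmas

We use the Chernoff bounds, in particular $\Pr[X\ge xd]\le e^{-d\varphi(x)}$ for $x\ge1$ and binomial $X$ of mean at most $d$. Also, $p_bs_i(n-s_i)<1/q<d_L=n^{o(1)}$. So each node meets at most $n^{-1+o(1)}$ bridges in expectation.

*Proof of Lemma 2.* Degrees in this proof count only neighbors in the same community. Fix $\gamma\in(0,1)$. Convexity gives $\varphi(x_i+\gamma)\ge\varphi(x_i)+\varphi(1+\gamma)$. By a union bound, w.h.p. all degrees in every $C_i$ are at most $(x_i+\gamma)d_i$. This proves (a).

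Let $M_i$ be the set of nodes in $C_i$ of degree above $(1+\gamma)d_i-1$. By the Chernoff and Markov inequalities, there is $\xi>0$ such that w.h.p. $|M_i|\le n^{-\xi}s_i$ for all $i$.

Define $M_i^v\subseteq M_i$ in the same way in the graph with $v$ deleted. It is independent of the edges at $v$, and it contains every non-ordinary neighbor of $v$. When $|M_i^v|\le n^{-\xi}s_i$, the probability that $v$ has at least $\gamma d_i$ neighbors in it is at most $(en^{-\xi}/\gamma)^{\gamma d_i}=n^{-\omega(1)}$. So w.h.p. every node has at most $\gamma d_i$ non-ordinary neighbors. Fix within-community edges with all these properties.

Choose $\Lambda$ with $(1+\delta)\beta(\Lambda)\ge1$. Claims (b) and (c) are trivial when $\lambda_i>\Lambda$. Suppose $\lambda_i\le\Lambda$, so that $q\le\Lambda/\log s_i=o(1)$.

Let $\theta_v^{(k)}$ be the probability that a live path of $k$ edges inside $C_i$ starts at $v$, and let $\Theta_k$ be its maximum over ordinary $v\in C_i$. The event that such a path starts with the edge $vv'$ is increasing and has probability at most $q\theta_{v'}^{(k-1)}$. By Harris's inequality,

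$$\theta_v^{(k)}\le1-(1-q\Theta_{k-1})^{\deg v}(1-q)^{\gamma d_i}\le1-e^{-q\deg(v)\Theta_{k-1}}+\gamma\Lambda+o(1).\tag{4}$$

In particular, $\Theta_k\le1-e^{-\lambda_i\Theta_{k-1}}+2\gamma\Lambda+o(1)$, with $\Theta_0=1$.

The map $t\mapsto1-e^{-\lambda t}$ is increasing and $\Lambda$-Lipschitz. Its iterates from $1$ decrease to $\beta(\lambda)$, uniformly on $[\lambda_0,\Lambda]$ by Dini's theorem. So for any $\delta'>0$, taking $r$ large and then $\gamma$ small gives $\Theta_{r-1},\Theta_r\le\beta_i+\delta'$. For arbitrary $v$, (4) then gives

$$\theta_v\le1-e^{-(x_i+\gamma)\lambda_i(\beta_i+\delta')}+\gamma\Lambda+o(1).$$

Since $y_i=1-e^{-x_i\lambda_i\beta_i}\ge\beta_0$, claim (b) follows once $\delta'$ and $\gamma$ are small enough.

The number of deep nodes in $C_i$ has mean at most $(\beta_i+\delta'+o(1))s_i$. Nodes more than $2r$ apart are deep independently, so its variance is at most $s_in^{o(1)}$. Chebyshev's inequality proves (c).

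Finally, the bridges are independent of the edges fixed so far. Their expected number is at most $n^{o(1)}$, and the expected number with an end in some $M_i$ is at most $n^{-\xi+o(1)}$. The expected number of pairs of bridges with ends at most $4r$ apart is at most $n^{1+o(1)}n^{-2+o(1)}$. Markov's inequality proves (d). □

*Proof of Lemma 4.* W.h.p. the samples are distinct, pairwise nonadjacent, and meet no bridge. Condition only on the identities of the samples, assumed distinct. Let $C_i'$ be $C_i$ with the samples removed. For a sample $v\in C_i$, give the algorithm the number $d'_v$ of its neighbors in $C_i'$ in place of its degree. W.h.p. this changes nothing, and w.h.p. all $d'_v=(1\pm\delta)d_i$.

The choice of seeds is now independent of the live graph on $\bigcup_iC_i'$. By Lemma 1, w.h.p. the live graph on each $C_i'$ has a component $\Gamma_i$ with $|\Gamma_i|\ge(1-\delta)\beta_is_i\ge(1-2\delta)g_i$.

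Condition on these components and on the numbers $d'_v$. The neighborhoods of the samples are independent uniform subsets of the prescribed sizes. Sampling without replacement only lowers the chance of missing $\Gamma_i$, so a seed $v\in C_i$ has no live edge into $\Gamma_i$ with probability at most

$$\Big(1-\frac{q|\Gamma_i|}{s_i}\Big)^{d'_v}\le(1-\beta_i)^{(1-\delta)^2}\le1-(1-4\delta)\bar\beta_i.$$

Independently, a live bridge joins $\Gamma_i$ to $\Gamma_j$ with probability $1-(1-p_bq)^{|\Gamma_i||\Gamma_j|}$. By concavity, this is at least the probability in the statement. So the cascade dominates the experiment. □

### 1.5 General case: $p_b>0$

**Theorem 2.** *LEVEL has ratio at least*

$$\frac{1-4\epsilon-o(1)}{23+18\Delta},\qquad\text{where }\Delta=\frac{q}{1-c_{max}}\log\frac n{K\mu}.$$

*If $q\log(2L)\to0$, its ratio is at least $(1-4\epsilon-o(1))\,e^{-c_{max}}\kappa_L$, and $e^{-c_{max}}\kappa_L\ge e^{-2}$.*

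The condition $q\log(2L)\to0$ holds whenever $\beta_L$ stays bounded away from $1$. By Theorem 1, we may assume $p_b>0$ and $L\ge2$ in the proof.

#### The community graph

Put $b=-\log(1-p_bq)$, $c_i=bs_i(n-s_i)$ and $c=\max_ic_i=c_{max}+o(1)$. Let $\mathcal H$ be the graph on $[L]$ that contains each edge $ij$ independently with probability $1-e^{-bg_ig_j}$. We call its components *clusters*. Let $\mathcal C_i$ be the cluster of $i$, and let $\mathcal C_i^U$ be its cluster in the subgraph induced by $U$. The expected degree of $i$ is at most $c_i$, so counting paths gives $\mathbb E|\mathcal C_i|\le1/(1-c)$.

Define

$$F(a)=\mathbb E\sum_{\mathcal C}g(\mathcal C)\big(1-e^{-a(\mathcal C)}\big),\qquad D_i=\frac{\partial F}{\partial a_i}=\mathbb E\big[g(\mathcal C_i)e^{-a(\mathcal C_i)}\big],$$

where the sum runs over clusters. Write $D=\max_i\bar\beta_iD_i$ and $P=\sum_ia_iD_i$.

If each $i$ is marked independently with probability $1-e^{-a_i}$, then $F(a)$ is the expected weight of the clusters that contain a mark. The function $F$ is concave and $F\ge F_0$. Since $e^{a(\mathcal C)}-1\ge\sum_{j\in\mathcal C}(e^{a_j}-1)$,

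$$F(a)\ge\sum_j(e^{a_j}-1)D_j\ge P.\tag{5}$$

**Lemma 7.** *Let $w\ge0$ and suppose $\mathbb E\,w(\mathcal C_j^U)\le m$ for all $j\in U$. Then $\mathbb E\exp\big(\frac{1-c}{2m}w(\mathcal C_i^U)\big)\le2-c$ for all $i\in U$.*

*Proof.* We use the tree-graph inequality of Aizenman and Newman [2]. In any graph with independent edges, the probability that $j_0,\dots,j_k$ lie in one cluster is at most

$$\sum_{\mathcal T}\ \sum_{u_1,\dots,u_{k-1}}\ \prod_{xy\in\mathcal T}\Pr[x\leftrightarrow y].$$

Here $\mathcal T$ ranges over the $(2k-3)!!$ trees with labeled leaves $j_0,\dots,j_k$ and $k-1$ internal vertices of degree three, which are placed at $u_1,\dots,u_{k-1}$.

Set $j_0=i$, weight the other leaves by $w$, and sum from the leaves toward $i$. This gives $\mathbb E\,w(\mathcal C_i^U)^k\le(2k-3)!!\,m^k(1-c)^{1-k}$. Now use $\sum_{k\ge1}(2k-3)!!/(2^kk!)=1$. □

With unit weights, Lemma 7 gives $\mathbb E\exp((1-c)^2|\mathcal C_i|/2)\le2$.

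#### Updated analysis of LEVEL

**Lemma 8.** *If a number $Y\geq 0$ satisfies $Y\le(1+\eta)F(a)$ for every balanced $a$, then $ALG\ge(1-4\epsilon-O(\delta))Y-\mathrm{negl}$.*

*Proof.* The graph in Lemma 4 is $\mathcal H$ with each edge deleted with probability $4\delta$. Let $F^-$ be the analogue of $F$ for that graph. By (3), $ALG\ge(1-O(\delta))\mathbb E[\alpha F^-(a)]-\mathrm{negl}$.

A spanning tree shows that the deletions disconnect a cluster $\mathcal C$ with probability at most $4\delta|\mathcal C|$. Its contribution then falls by at most

$$\sum_{j\in\mathcal C}g_j\big(e^{-a_j}-e^{-a(\mathcal C)}\big)\le|\mathcal C|\,a(\mathcal C)\,\tau/\beta_0.$$

Therefore

$$F(a)-F^-(a)\le\frac{4\delta\tau}{\beta_0}\sum_ia_i\,\mathbb E|\mathcal C_i|^2=O(\delta\tau\|a\|)=O(\delta)F(a),$$

by Lemmas 7 and 5. Lemma 6 finishes the proof. □

Balance was defined without reference to bridges. We next show that it nearly survives their addition.

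**Lemma 9.** *If $a$ is balanced and $a_j>0$, then $\bar\beta_iD_i\le e^{c+\zeta}\bar\beta_jD_j$ for every $i$.*

*Proof.* Let $i\ne j$. Delete $i$ and $j$, and condition on the clusters and marks of the remaining graph. Let $Z$ be the total weight of its marked clusters, and let $w_1,w_2,\dots$ be the weights of the others. For $l\in\{i,j\}$, the probability that $l$ is unmarked and has no edge to a marked cluster is $u_l=e^{-a_l-bg_lZ}$.

Consider the graph on $i$, $j$ and the unmarked clusters. There $l$ is adjacent to cluster $k$ with probability $p_{lk}=1-e^{-bg_lw_k}$. Let $\omega$ be the probability that $i\leftrightarrow j$, and let $\omega_k$ be the same probability with cluster $k$ removed. If $X_l$ is the weight of the component of $l$, put

$$A_l=\mathbb E[X_l\mathbf 1\{i\not\leftrightarrow j\}],\qquad J=\mathbb E[X_i\mathbf 1\{i\leftrightarrow j\}].$$

Then $D_l$ is the expectation of $u_lA_l+u_iu_jJ$, so it suffices to compare these conditional quantities. We have

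$$A_i=g_i(1-\omega)+\sum_kw_kp_{ik}(1-p_{jk})(1-\omega_k),$$

and symmetrically for $A_j$.

*Case 1: $g_i\le g_j$.* Since

$$\frac{p_{ik}(1-p_{jk})}{p_{jk}(1-p_{ik})}=\frac{e^{bg_iw_k}-1}{e^{bg_jw_k}-1}\le\frac{g_i}{g_j},$$

we have $A_i/g_i\le A_j/g_j$. Balance and $bg_jZ\le c$ give $\bar\beta_ig_iu_i\le e^{c+\zeta}\bar\beta_jg_ju_j$. Multiplying these inequalities compares the $A$ terms, and $\bar\beta_i\le\bar\beta_j$ compares the $J$ terms.

*Case 2: $\nu=g_j/g_i<1$.* Let $A=g_i+\sum_kw_kp_{ik}\ge A_i$. Vertex $i$ is isolated with probability at least $e^{-c}$. So $1-\omega$ and $(1-p_{ik})(1-\omega_k)$ are at least $e^{-c}$. Concavity gives $p_{jk}\ge\nu p_{ik}$. Hence $A_j\ge\nu e^{-c}A$.

Also $(1-p_{ik})p_{jk}\le\nu p_{ik}$, because $te^{-t}\le1-e^{-t}$. Therefore

$$A_i+J-A=g_j\omega+\sum_kw_k(1-p_{ik})p_{jk}\omega_k\le\nu\Big(g_i\omega+\sum_kw_kp_{ik}\omega_k\Big)\le\nu J.$$

It follows that

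$$A_i+u_jJ=(1-u_j)A_i+u_j(A_i+J)\le e^cA_j/\nu+\nu u_jJ.$$

Multiply by $\bar\beta_iu_i$. Balance gives $\bar\beta_iu_i/\nu\le e^\zeta\bar\beta_ju_j$, and $\nu\bar\beta_i=\bar\beta_js_j/s_i\le\bar\beta_j$. This proves the claim. □

**Corollary 1.** *Every balanced $a$ satisfies $KD\le F(a)-P+KD\le e^{c+\zeta}(1+\eta)F(a)$.*

*Proof.* Lemma 9 gives $\|a\|D\le e^{c+\zeta}P$. Balance gives $(e^{a_j}-1)/\bar\beta_j\ge g_j(1-e^{-a_j})/\tau$. With (5) and Lemma 9, this yields $F(a)\ge e^{-c-\zeta}DF_0(a)/\tau$, and so $(K-\|a\|)_+D\le e^{c+\zeta}\eta F(a)$. Add the two bounds and use $P\le F(a)$. □

#### Bounding OPT

We can generate $\mathcal H$ in two stages. First draw the set $B$ of bridges. Then keep each bridge between $C_i$ and $C_j$ with the probability $q_{ij}$ defined by

$$1-p_bq_{ij}=(1-p_bq)^{\bar\beta_i\bar\beta_j}.$$

This satisfies $q\bar\beta_i\bar\beta_j\le q_{ij}\le q$. The next lemma limits the value of seeing the first stage. It is the dual form of a strong data processing inequality, in the sense of Ahlswede and Gács [1]. We include a proof.

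**Lemma 10.** *Let $B$ be a vector of independent bits. Obtain $B'$ by independently keeping each $1$ in coordinate $e$ with probability $q_e\le q$. For every real function $\phi$,*

$$\mathbb E\exp\big(q^{-1}\mathbb E[\phi(B')\mid B]\big)\le\big(\mathbb Ee^{\phi(B')}\big)^{1/q}.$$

*Proof.* For one bit, the conditional expectation is $(1-q)\phi(0)+qQ\phi(B)$, where $Q$ averages over keeping the bit with probability $q_e/q$. By Jensen's inequality and the weighted AM–GM inequality, the $q$th power of the left side is at most

$$e^{(1-q)\phi(0)}(\mathbb EQe^\phi)^q\le(1-q)e^{\phi(0)}+q\,\mathbb EQe^\phi=\mathbb Ee^{\phi(B')}.$$

For several bits, let $N$ average over the thinning of all bits but the first. Let $\mathbb E_1'$ average over $B_1'$, and put $\psi=\log\mathbb E_1'e^\phi$. Applying the one-bit case to the first coordinate bounds the left side by $\mathbb E(\mathbb E_1'e^{N\phi})^{1/q}$. Convexity of log-sum-exp gives $\log\mathbb E_1'e^{N\phi}\le N\psi$. Now apply induction to $\psi$. □

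We bound $OPT$ first for small $q$, and then in the complementary regime.

**Lemma 11.** *Suppose $q\log(2L)\to0$. Uniformly over $a\ge0$ and $\tau\ge\max_i\bar\beta_ig_ie^{-a_i}$,*

$$\frac{\kappa_L}{1+\delta}OPT\le F(a)-P+KD+o(K\tau)+\mathrm{negl}.$$

*Proof.* Fix $G$ as in Lemma 2 and a seed set $S$. A bridge is *touched* if one of its ends is within distance $2r$ of a seed. By (d), at most $K$ bridges are touched. An untouched bridge is *effective* if it is live and both its ends are deep. A community is a *source* if it contains a deep seed or an end of a live touched bridge.

The cascade enters at most $K+2\sqrt n$ within-community live components. Those containing a node that is not deep have negligible total size.

Take an influenced node in any other component, and a live path to it from a seed. Keep the part of the path after its last touched bridge, or the whole path if it has none. The remaining bridges cut this part into segments. Every segment but the last has more than $2r$ edges, and the last consists of deep nodes. So all these bridges are effective, and the first community is a source.

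An untouched bridge between $C_i$ and $C_j$ is effective with probability at most $q_{ij}$. These events depend on disjoint sets of coins, and none of those coins affects which communities are sources. We may therefore dominate the effective bridges by a copy of $\mathcal H$, drawn given $B$, that is independent of the sources.

Let $k_i$ count the seeds in $C_i$, and let $t_i$ count the ends of touched bridges there. By Harris's inequality, a set $I$ contains no source with probability at least $\prod_{i\in I}(1-\bar y_i)^{k_i}(1-q)^{t_i}$. Write $F^B$ and $D_i^B$ for the versions of $F$ and $D_i$ conditioned on $B$. From (2), Lemma 2(c) and $q\le1-e^{-2q}$, we get

$$\frac{\kappa_L}{1+\delta}f_G(S)\le F^B(a^*)+\mathrm{negl},\qquad a_i^*=\bar\beta_ik_i+2qt_i.$$

Here $\|a^*\|\le(1+O(q))K$. By concavity,

$$F^B(a^*)\le F^B(a)-\sum_ia_iD_i^B+(1+O(q))K\max_i\bar\beta_iD_i^B.\tag{6}$$

The right side does not depend on $S$. It remains to average its last term.

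Let $X_i=\bar\beta_ig(\mathcal C_i)e^{-a(\mathcal C_i)}/\tau$, so that $0\le X_i\le|\mathcal C_i|/\beta_0$. By Lemma 7, $D=O(\tau)$ and $\log\mathbb Ee^{tX_i}\le tD/\tau+O(t^2)$ for small $t>0$. Lemma 10 then gives

$$\mathbb E\max_i\mathbb E[X_i\mid B]\le\frac qt\log\sum_i\big(\mathbb Ee^{tX_i}\big)^{1/q}\le\frac D\tau+O(t)+\frac{q\log L}t.$$

With $t=\sqrt{q\log(2L)}$, this reads $\mathbb E\max_i\bar\beta_iD_i^B\le D+o(\tau)$. Take expectations in (6). □

**Lemma 12.** *Suppose $\bar\beta_i=1$ for all $i$, and let $\Delta'=q\ell/(1-c)$. Every balanced $a$ satisfies*

$$OPT\le e^\zeta(23+18\Delta')(1+\eta)F(a).$$

*Proof.* Now $g_i=s_i$, and we take $\mathcal H$ to be the graph formed by the live bridges. A seed set influences at most the weight of the clusters that it meets.

Mark communities according to $a$, independently of everything else. Let $U$ be the union of the unmarked clusters that avoid $\{1,\dots,K\}$. The expected weight outside $U$ is at most $F(a)+KD$. The event $U=U_0$ does not depend on the bridges within $U_0$ or on their coins, so conditioning on it leaves their law unchanged.

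For a fixed set $U$, define

$$W_i^U=\mathbb E[g(\mathcal C_i^U)\mid B],\qquad \chi_i(U)=\mathbb E\,g(\mathcal C_i^U),\qquad m(U)=\max_{i\in U}\chi_i(U),$$

with $m(\emptyset)=0$. Every $i\in U$ has $g_i\le g_K$. Conditioning on $B$ and $U$ therefore gives

$$OPT\le F(a)+KD+Kg_K+\mathbb E\max_{I\subseteq U,\,|I|\le K}\sum_{i\in I}(W_i^U-g_i).\tag{7}$$

**Claim 1.** *Given $U$, the maximum in (7) has expectation at most $2K(c+\Delta')\,m(U)$.*

Assume $U\neq\emptyset$ and let $t=(1-c)/(2m(U))$. Reveal the neighbors of $i$ in $U$, and explore their clusters in $U-i$ one at a time. Each new cluster is a cluster of a fresh graph on a subset of $U$. Lemma 7 gives

$$\mathbb E\,e^{t(g(\mathcal C_i^U)-g_i)}\le\mathbb E(2-c)^{\deg i}\le e^{(1-c)c_i}.$$

Put $Y_i=t(W_i^U-g_i)/q\ge0$ and $\psi=c(1-c)/q$. By Lemma 10 and convexity,

$$\mathbb Ee^{Y_i}-1\le e^{\psi c_i/c}-1\le(c_i/c)(e^\psi-1).$$

Since $1\notin U$, we have $\sum_{i\in U}c_i\le bn(n-s_1)\le cn/\mu$. Pad $I$ with zero terms to size $K$ and apply Jensen's inequality twice:

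$$\mathbb E\max_I\sum_{i\in I}Y_i\le K\log\Big(1+\frac1K\sum_{i\in U}(\mathbb Ee^{Y_i}-1)\Big)\le K\log\Big(1+\frac n{K\mu}(e^\psi-1)\Big)\le K(\ell+\psi).$$

Multiplying by $q/t$ proves the claim.

**Claim 2.** $\mathbb E\,m(U)\le2e^cg_KF(a)/F_0(a)$.

For a fixed set $U'$, let $\sigma(U')=1+b\,\mathbb E\sum_{\mathcal C}g(\mathcal C)^2$, summing over the clusters of the subgraph induced by $U'$. This increases with $U'$. A vertex $j\notin U'$ is adjacent to such a cluster with probability $1-e^{-bg_jg(\mathcal C)}$. Since $xe^{-x}\le1-e^{-x}\le x$,

$$e^{-bg_jg(U')}g_j\sigma(U')\le\chi_j(U'+j)\le g_j\sigma(U').\tag{8}$$

Fix $j$, and let $U_j$ be the union of the unmarked clusters of $\mathcal H-j$. Given $U_j$, the graph on $U_j+j$ is fresh. The cluster of $j$ is unmarked exactly when $j$ is unmarked and has no edge to a community outside $U_j+j$. By (8),

$$D_j=e^{-a_j}\,\mathbb E\big[e^{-bg_jg([L]-j-U_j)}\chi_j(U_j+j)\big]\ge e^{-c-a_j}g_j\,\mathbb E\,\sigma(U_j).$$

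On the other hand, $U-j\subseteq U_j$. If $j\notin U$ or $i=j$, then (8) gives $\chi_i(U)\le g_K\sigma(U_j)$ for $i\in U$. If $i,j$ are distinct members of $U$, then $\mathcal C_i^U\subseteq\mathcal C_i^{U-j}\cup\mathcal C_j^U$, so $\chi_i(U)\le2g_K\sigma(U_j)$. Hence

$$D_j\ge e^{-c-a_j}g_j\,\mathbb E\,m(U)/(2g_K).$$

Substituting this into (5) proves the claim.

To finish, apply Lemma 5 with $a_i^*=\mathbf 1\{i\le K\}$. It gives $Kg_K\le1.59\,e^\zeta(1+\eta)F_0(a)$. With Corollary 1 and the two claims, (7) becomes

$$OPT\le e^\zeta(1+\eta)F(a)\big[1+e+1.59+4e\cdot1.59\,(1+\Delta')\big].$$

The bracket is at most $23+18\Delta'$. □

*Proof of Theorem 2.* Suppose first that $q\log(2L)\to0$. For balanced $a$, Lemma 5 gives $K\tau\le e^\zeta(1+\eta)F(a)$. Lemma 11 and Corollary 1 therefore yield

$$\kappa_LOPT\le(1+O(\delta)+o(1))\,e^c(1+\eta)F(a)+\mathrm{negl}.$$

Lemma 8 proves the second statement. Since $e^{-2}>1/23$, the first statement follows in this case too.

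By passing to subsequences, it remains to consider $q\log(2L)$ bounded away from zero. As $\log(2L)=o(\log n)$, we then have $\lambda_L\ge q\log s_L\to\infty$. So all $\bar\beta_i=1$ for large $n$, and Lemmas 12 and 8 apply with $\Delta'=(1+o(1))\Delta$. □

## 2 Optimizing the objective $F$ directly

The factor $e^{-c_{max}}$ in Theorem 2 arises because LEVEL optimizes $F_0$ in place of $F$. At the sparsity assumed in [12], a constant number of queries is enough to learn $F$ itself.

**Theorem 3.** *Suppose also that $p_w\le A\log n/n$ for a constant $A$, and that $q\to0$. For every fixed $\epsilon>0$, there is an algorithm with $O(\epsilon^{-3})$ nonadaptive queries and ratio at least*

$$\kappa_L-\epsilon-o(1)\ge1/e-\epsilon-o(1).$$

Implicit constants in this section may depend on $A$.

**Algorithm 2**

- **Step 1:** Query $T=\lceil\delta^{-3}\rceil$ uniform nodes and sort the estimates $\deg(v_t)/p_w$. Cut the list into groups at every gap larger than $2\delta n$.
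- **Step 2:** For each group $J$, let $\hat s_J$ be its smallest estimate, and let $L_J$ be the integer nearest to $|J|n/(T\hat s_J)$. Let $\hat F$ be the function $F$ for a model with $L_J$ communities of size $\hat s_J$ for each $J$.
- **Step 3:** In that model, find a maximizer $\hat a$ of $\hat F$ that has cost $K$ and is constant on each group.
- **Step 4:** Independently $K$ times, choose a group with probability equal to its share of the cost of $\hat a$, and seed a uniform member of it.

The maximizer in Step 3 exists because $\hat F$ is concave and symmetric within groups.

*Proof of Theorem 3.* For large $n$, every $s_i\ge n/(2A)$, so $K\le L=O(1)$. Also $bn^2=O(1)$ unless $L=1$, in which case $b$ plays no role. The function $F/n$ is a polynomial, depending only on $L$, in the quantities $g_i/n$, $e^{-bg_ig_j}$ and $e^{-a_i}$. So it changes by $O(\delta)$ when the numbers $s_i/n$, the edge probabilities and the $a_i$ change by $O(\delta)$.

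By Lemma 4 and Chebyshev's inequality, two things hold with probability at least $1-\delta-o(1)$. Every estimate is within $\delta n$ of the true size, and the fraction of samples in each $C_i$ is within $\delta$ of $s_i/n$.

On this event, the samples of each community lie in one group, and each group spans at most $4L\delta n$. For small $\delta$, $L_J$ is therefore the true number of communities in $J$, and the model's sizes are correct to within $O(\delta n)$. The probability $\pi_i$ that a given seed lies in $C_i$ satisfies $K\bar\beta_i\pi_i=\hat a_i\pm O(\delta)$. Some sample is drawn twice with probability $O(\delta)$. Lemma 4 and the inequality $(1-t)^K\le e^{-Kt}$ now give

$$ALG\ge\max_{\|a\|=K}F(a)-O(\delta n)-o(n).$$

At a maximizer of $F$, every $i$ with $a_i>0$ has $\bar\beta_iD_i=D$, so $P=KD$. Lemma 11 with $\tau=n$ shows that the maximum is at least $\kappa_LOPT/(1+\delta)-o(n)$. Since $OPT=\Omega(n)$, it suffices to take $\delta$ to be a small constant multiple of $\epsilon$. □

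## 3 Lower bounds

In this section the partition is uniformly random given the community sizes. The algorithm may know these sizes, query any nodes adaptively, and seed any nodes. All instances satisfy both our assumptions and those of [12].

**Theorem 4.** *Fix $K$.*

(a) *For every $\beta\in(0,1)$ and $x\in(1,e)$, there are instances with $p_b=0$, $q\to0$, and all $\beta_i=\beta$ and $x_i=x$, on which every algorithm with $n^{o(1)}$ queries has ratio at most*

$$\frac{1-(1-\beta/K)^K}{1-(1-\beta)^x}+o(1)\le\kappa_K+\frac1K+o(1).$$

(b) *For every $c\in[1/2,1)$ and every sufficiently large constant $L$, there are instances with $q=1$, $c_{max}=c$ and $L$ equal communities, on which every algorithm with $n^{o(1)}$ queries has ratio at most $1/\Delta+o(1)$.*

(c) *If $1/\rho$ is an integer larger than $K$, there are instances with $\mu=\rho n$ on which every algorithm with a constant number $Q$ of queries has ratio at most $(Q+K+1)\rho+o(1)$.*

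The first fraction in (a) tends to $1/e$ as $\beta\to0$ and $x\to e$. So the constant $1/e$ in Theorems 1 and 3 is optimal for every $K$.

*Proof.* We make the algorithm query its seeds, which adds at most $K$ queries. Call a node *seen* if it has been queried or revealed as a neighbor. W.h.p. only $n^{o(1)}$ nodes are seen. Given the history and the communities of the seen nodes, the rest of the partition is a uniform completion. The edges between unqueried nodes remain fresh.

(a) Take $L=K$ communities of size $s=n/K$. Put $d=p_ws=\log s/\varphi(x)$, and choose $q$ with $\beta(qd)=\beta$.

Consider an ideal process that builds a forest. A query to an unseen node starts a new tree, which receives an independent uniform community label. Each newly queried node receives $\mathrm{Bin}(s,p_w)$ new neighbors, with uniformly random unseen names and the label of its tree.

One real query differs from one ideal query by $n^{-1+o(1)}$ in total variation. Indeed, this bounds the bias of a new label, the chance of a new edge to a seen node, and the error in the number of new neighbors. So w.h.p. the two processes agree throughout.

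In the ideal process, w.h.p. all queried nodes are ordinary, and the labels are independent of everything the algorithm observes. By Jensen's inequality, a tree holding $m$ seeds satisfies

$$\mathbb E\big(1-\bar\beta\,\mathbf 1\{\text{its label is }i\}\big)^m\ge(1-\bar\beta/K)^m.$$

Multiply over trees, apply (1), and let $\delta\to0$. This gives $ALG\le\beta n(1-(1-\beta/K)^K)+o(n)$.

For $OPT$, fix $x'\in(1,x)$ and set aside $\lfloor s/\log s\rfloor$ nodes in each community. Their degrees into the rest of the community are independent binomials of mean $(1-o(1))d$. By Stirling's formula, each is at least $x'd$ with probability $s^{-\varphi(x')/\varphi(x)+o(1)}$. So w.h.p. one of them is, and we seed it.

The rest of the community is independent of this choice. As in Lemma 4, the seed reaches a live component of size at least $(\beta-o(1))s$ with probability at least $1-(1-\beta)^{x'}-o(1)$. Letting $x'\to x$ gives $OPT\ge\beta n(1-(1-\beta)^x)-o(n)$.

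The second inequality in (a) follows from $e^{-\beta}-(1-\beta/K)^K\le\beta^2/K$.

(b) Take $s=n/L$, $p_w=2\log s/s$ and $p_b=c/(s(n-s))$. Run the algorithm with the bridges deleted. Given the partition, the nodes it queries are independent of the bridges, and w.h.p. they meet none. So the true run w.h.p. returns the same seeds. Counting paths between communities gives $ALG\le Ks/(1-c)+o(n)$.

Every community is connected with probability $1-o(1)$. Since $q=1$, the optimum takes the $K$ largest clusters of an Erdős–Rényi graph on $L$ vertices whose mean degree tends to $c$ as $L\to\infty$. With probability tending to one, each of these clusters has $(1+o_L(1))\log L/(c-1-\log c)$ vertices [5, Chapter 5]. Since $c-1-\log c<0.8(1-c)^2$ on $[1/2,1)$, the ratio is eventually at most $(1-c)/\log L\le1/\Delta$.

(c) Take $K$ communities of size $\rho n$, and split the other nodes into communities of size $\rho^2n$. Let $q=1$, $p_b=0$ and $p_w=2\log n/(\rho^2n)$. Then $OPT=(1-o(1))K\rho n$.

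Only a query to an unseen node can enter a new community, and it enters a large one with probability at most $K\rho+o(1)$. Hence $ALG\le(Q+K)K\rho^2n+K\rho^2n+o(n)$. □

**Remark.** The instances in (b) also explain why Section 1.5 does not use the bound $OPT\le\frac{12\log(n/\mu)}{1-c_{max}}K\mu$ from Lemma 21 of the supplement to [12]. That bound fails for $c_{max}$ near $1$. At $c=0.9$ its right side is $120K\mu\log L$, whereas $OPT>180K\mu\log L$ for large $L$. Theorem 2 keeps a single power of $1-c_{max}$ because it also credits the algorithm with spread across bridges.

## References

[1] Rudolf Ahlswede and Peter Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, 4(6):925–939, 1976.

[2] Michael Aizenman and Charles M. Newman. Tree graph inequalities and critical behavior in percolation models. *Journal of Statistical Physics*, 36:107–143, 1984.

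[3] Mohammad Akbarpour, Suraj Malladi, and Amin Saberi. Just a few seeds more: Value of network information for diffusion. Working paper, 2018.

[4] Dean Eckles, Hossein Esfandiari, Elchanan Mossel, and M. Amin Rahimian. Seeding with costly network information. *arXiv preprint arXiv:1905.04325*, 2019.

[5] Béla Bollobás. *Random graphs*, second edition. Cambridge University Press, 2001.

[6] Theodore E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20, 1960.

[7] Remco van der Hofstad. *Random graphs and complex networks*, volume 1. Cambridge University Press, 2017.

[8] David Kempe, Jon Kleinberg, and Éva Tardos. Maximizing the spread of influence through a social network. In *KDD*, pages 137–146, 2003.

[9] Bernard O. Koopman. The theory of search III: The optimum distribution of searching effort. *Operations Research*, 5(5):613–626, 1957.

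[10] Julia Olkhovskaya, Gergely Neu, and Gábor Lugosi. Online influence maximization with local observations. *arXiv preprint arXiv:1805.11022*, 2018.

[11] Evan Sadler. Seeding a simple contagion. *Econometrica*, 93(1):71–93, 2025.

[12] Bryan Wilder, Nicole Immorlica, Eric Rice, and Milind Tambe. Maximizing influence in an unknown social network. In *AAAI*, 2018. Theorems, lemmas and assumptions are quoted from the supplemental material.
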